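# Low-rank quantum process recovery: a short proof without the logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kliesch, Kueng, Eisert and Gross proved that every quantum channel of Kraus rank $r$ on an $n$-dimensional system can be reconstructed from $O(rn^2\ln n)$ expectation values, with pure inputs and observables drawn from 4-designs. We give an elementary proof of their theorem, including uniformity, stability and robustness. One integration by parts replaces the representation theory of $S_4$ and the tensor network estimates. A Gaussian change of measure replaces the small ball method and the matrix concentration inequalities. Positivity treats all three reconstruction algorithms at once. The argument also shows that $O(rn^2)$ expectation values suffice.

## 1 Introduction

A quantum channel on an $n$-dimensional system has about $n^4$ parameters. The channels one tries to build are usually close to unitary, and a channel of Kraus rank $r$ has only of order $rn^2$ parameters. Kliesch, Kueng, Eisert and Gross [1] showed that this saving is available, up to a factor $\ln n$, in the most direct experiment: prepare a random pure state, apply the channel, and estimate a random observable. This paper gives a short proof of their result.

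### 1.1 Our contribution

We prove the main theorems of Ref. [1] (Theorems 2–4 there, in the general form of Theorems 19 and 20). Each of the three parts of the original argument is replaced.

i) *The fourth moment of a measurement.* Ref. [1] uses Schur–Weyl duality, the characters of $S_4$ and a general bound on tensor network contractions. We integrate by parts on the unitary group and apply the resulting inequality once to the observable and once to the input.

ii) *Uniformity over all channels.* Ref. [1] combines Mendelson's small ball method [2, 3] with the Paley–Zygmund, non-commutative Khintchine and matrix Chernoff inequalities. We apply Hoeffding's lemma and Jensen's inequality to one bounded scalar function. No random matrix norm has to be estimated, and the factor $\ln n$ disappears.

iii) *The reconstructions.* Ref. [1] imports a null space theorem [4] and a descent cone comparison for the diamond norm [5]. We observe that all three algorithms return channels and then compare eigenvalues. This also makes the diamond norm reconstruction robust against violations of the rank assumption.

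The proof uses only textbook facts, which are collected in Sections 1.3 and 3.1.

### 1.2 Related work

The model, the algorithms and the reduction to a cone of effectively low-rank maps are taken from Ref. [1]. We know of no other proof for this model. Roth et al. [6] treat average gate fidelities along similar lines, using Weingarten calculus. For rank-one measurements from projective 4-designs, Huang and Li [7] recently removed the logarithm by adding heavy-tailed covariance estimates to the small ball method. The measurement matrices considered here are tensor products, in general indefinite and of high rank, so their theorem does not apply.

The change of measure we use is the PAC-Bayesian method. Its applications to random matrices by Oliveira [8], Mourtada [9] and Zhivotovskiy [10] are the closest precedents. Approximating a matrix by an average of random rank-one terms is Maurey's empirical method [11]. Integration by parts for fourth moments of eigenfunctions is a standard device, see Ledoux [12], and the passage to two independent factors follows Bonami's tensorization argument [13]. That positivity can replace trace norm minimization was emphasized by Kalev, Kosut and Deutsch [14] and is also discussed in Refs. [1, 4]. To our knowledge, the two-copy test function of Lemma 8 and the resulting Proposition 7 are new.

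### 1.3 Notation and terminology

Throughout, $n\ge2$. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|_{\ell_q}$ for vector norms, and $\|Z\|_{L^p}=(\mathbb E|Z|^p)^{1/p}$ for random variables. The positive and negative parts of a Hermitian matrix are $X_\pm\succeq0$, so that $X=X_+-X_-$.

**Maps on operators.** A linear map $M$ on $n\times n$ matrices has the Choi matrix $J(M)=\sum_{i,j}M(|i\rangle\langle j|)\otimes|i\rangle\langle j|$, and
$$\operatorname{Tr}[A\,M(\rho)]=\operatorname{Tr}[(A\otimes\rho^T)J(M)].$$
The map preserves hermiticity exactly when $J(M)$ is Hermitian, and is completely positive exactly when $J(M)\succeq0$. Among hermiticity preserving maps, $\mathrm{HT}$ denotes the trace preserving ones and $\mathrm{HT}_0$ those with traceless outputs. The set of channels is $\mathrm{CPT}\subset\mathrm{HT}$. The diamond norm is $\|M\|_\diamond=\|M\otimes\mathrm{id}_n\|_{1\to1}$, and it equals $1$ for channels.

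**Designs.** A random unit vector $|\psi\rangle$ is a 4-design if $\mathbb E|\psi\rangle\langle\psi|^{\otimes4}$ equals its Haar value. A random unitary $U$ is a 4-design if $\mathbb E\,U^{\otimes4}YU^{\dagger\otimes4}$ equals its Haar value for every $Y$. The lower moments then agree as well.

## 2 Results

### 2.1 Measurement model

**Definition 1** (4-generic measurements [1]). Fix a Hermitian $n\times n$ matrix $A_0$ with traceless part $\tilde A=A_0-\operatorname{Tr}[A_0]\mathbb 1/n\neq0$. Let $U$ and $|\psi\rangle$ be independent 4-designs, and let $(U_i,|\psi_i\rangle)_{i=1}^m$ be independent copies of this pair. The measurement map is
$$\mathcal A(M)_i=\operatorname{Tr}\bigl[U_iA_0U_i^\dagger\,M(|\psi_i\rangle\langle\psi_i|)\bigr].$$

The data are $y=\mathcal A(T_0)+e$, where $T_0\in\mathrm{CPT}$ is unknown and $e\in\mathbb R^m$ is arbitrary noise.

### 2.2 Reconstructions

For $q\in[1,\infty]$ and $\eta\ge\|e\|_{\ell_q}$, the CPT-fit and the constrained trace and diamond norm minimizations are
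$$\min\{\|\mathcal A(T)-y\|_{\ell_q}:\ T\in\mathrm{CPT}\},\tag{1}$$
$$\min\{\|J(T)\|_1:\ T\in\mathrm{HT},\ \|\mathcal A(T)-y\|_{\ell_q}\le\eta\},\tag{2}$$
$$\min\{\|T\|_\diamond:\ T\in\mathrm{HT},\ \|\mathcal A(T)-y\|_{\ell_q}\le\eta\}.\tag{3}$$

Below, $C,C_0,c,\tilde c,\lambda$ are positive universal constants.

### 2.3 Noiseless case

**Theorem 2** (Uniform recovery). *Let $1\le r\le n^2$, and let $\mathcal A$ consist of*
$$m\ge C\,r\,n^2$$
*4-generic measurements. With probability at least $1-\mathrm e^{-\lambda m}$, every channel $T_0$ with $\operatorname{rank}J(T_0)\le r$ is the unique minimizer of each of (1), (2) and (3) for $y=\mathcal A(T_0)$ and $\eta=0$.*

### 2.4 Stability and robustness

The *model mismatch* $\sigma_r(T_0)$ is the sum of all but the $r$ largest eigenvalues of $J(T_0)$. This is the trace norm error of the best rank-$r$ approximation.

**Theorem 3** (Stable and robust recovery). *Under the hypotheses of Theorem 2, the following holds with probability at least $1-\mathrm e^{-\lambda m}$. For all $T_0\in\mathrm{CPT}$, $e\in\mathbb R^m$, $p\in[1,2]$, $q\in[1,\infty]$ and $\eta\ge\|e\|_{\ell_q}$, every minimizer $T$ of (1), (2) or (3) satisfies*
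$$\|J(T_0-T)\|_p\le\frac{4\,\sigma_r(T_0)}{r^{1-1/p}}+\tilde c\,\frac{n^2\,r^{1/p-1/2}}{m^{1/q}\,\|\tilde A\|_2}\,\eta .\tag{4}$$

**Remarks.**

i) Theorem 2 is the case $\sigma_r(T_0)=\eta=0$. The CPT-fit does not depend on $\eta$, so for it one may always take $\eta=\|e\|_{\ell_q}$.

ii) In the normalization $\|A_0\|_\infty=1$ of Ref. [1], inequality (4) is the error bound proved there. Other normalizations follow by rescaling $A_0$, $e$ and $\eta$ together, which changes neither the minimizers nor (4).

iii) Since $\ln n\ge\ln2$, the guarantees for $m\gtrsim rn^2\ln n$ follow. The order $rn^2$ matches the number of parameters.

## 3 Analytical details and proofs

We first bound $\mathcal A$ from below on maps of small effective rank (Section 3.2) and then deduce Theorem 3 (Section 3.3). Section 3.4 extends the result to approximate designs and is not needed for Theorems 2 and 3.

### 3.1 Preliminaries

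**Second moments.** Let $\mathbb F$ be the flip operator on $\mathbb C^n\otimes\mathbb C^n$. For Haar random $|\psi\rangle$ and $U$, and traceless Hermitian $A,B$,
$$\mathbb E|\psi\rangle\langle\psi|^{\otimes2}=\frac{\mathbb 1+\mathbb F}{n(n+1)},\qquad \mathbb E\operatorname{Tr}[UAU^\dagger B]^2=\frac{\|A\|_2^2\|B\|_2^2}{n^2-1}.\tag{5}$$
Both follow from the standard fact that $\mathbb E\,U^{\otimes2}YU^{\dagger\otimes2}$ is the orthogonal projection of $Y$ onto the span of $\mathbb 1$ and $\mathbb F$ [15, Chapter 7].

**Gaussian vectors.** A complex Gaussian vector $g\in\mathbb C^d$ with covariance $\Sigma\succ0$ has density $\gamma_\Sigma(g)=\pi^{-d}(\det\Sigma)^{-1}\mathrm e^{-g^\dagger\Sigma^{-1}g}$. For Hermitian $H$, diagonalizing $\Sigma^{1/2}H\Sigma^{1/2}$ shows that $g^\dagger Hg$ is a real linear combination of independent exponential variables of mean $1$. Moreover,
$$\mathbb E\|g\|_{\ell_2}^4=(\operatorname{Tr}\Sigma)^2+\operatorname{Tr}\Sigma^2,\qquad \mathbb E\ln\frac{\gamma_\Sigma(g)}{\gamma_{\mathbb 1}(g)}=\operatorname{Tr}[\Sigma-\mathbb 1]-\ln\det\Sigma.\tag{6}$$

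**Hoeffding's lemma** [16]. A centred random variable $Z$ with values in an interval of length $b$ satisfies $\mathbb E\,\mathrm e^{\theta Z}\le\mathrm e^{\theta^2b^2/8}$ for all real $\theta$.

### 3.2 The bound on the minimum conic singular value

The next statement is Theorem 12 of Ref. [1] without the logarithm, up to the values of the constants.

**Theorem 4** (Minimum conic singular value). *Let $L\ge1$, and let $\mathcal A$ consist of $m\ge C_0L^2n^2$ 4-generic measurements. With probability at least $1-\mathrm e^{-\lambda m}$,*
$$\|\mathcal A(M)\|_{\ell_q}\ge c\,\frac{m^{1/q}\|\tilde A\|_2}{n^2}\,\|J(M)\|_2$$
*for all $q\in[1,\infty]$ and all $M\in\mathrm{HT}_0$ with $\|J(M)\|_1\le L\|J(M)\|_2$.*

*Proof.* Define the normalized measurement matrix
$$H=\kappa\,U\tilde AU^\dagger\otimes|\psi\rangle\langle\psi|^T,\qquad \kappa=\frac{\sqrt{(n^2-1)\,n(n+1)}}{\|\tilde A\|_2}\le\frac{2n^2}{\|\tilde A\|_2},\tag{7}$$
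and let $H_i$ be its copies. A map $M\in\mathrm{HT}_0$ has traceless outputs, so $\operatorname{Tr}[H_iJ(M)]=\kappa\,\mathcal A(M)_i$. By Lemma 6 below, Proposition 7 applies to all the matrices $J(M)$ in question, with $d=n^2$ and $K=10^4$. It gives
$$\kappa\,\|\mathcal A(M)\|_{\ell_1}\ge\delta m\,\|J(M)\|_2$$
with a universal $\delta>0$. Finally, $\|\cdot\|_{\ell_1}\le m^{1-1/q}\|\cdot\|_{\ell_q}$. ∎

#### 3.2.1 Moments of one measurement

**Lemma 5** (One Haar unitary). *For Hermitian $A,B$ and Haar random $U$, the variable $f=\operatorname{Tr}[UAU^\dagger B]$ satisfies $\|f^2\|_{L^2}\le10\,\mathbb Ef^2$.*

*Proof.* Suppose first that $A$ and $B$ are traceless, and write $A_U=UAU^\dagger$. Let $(G_k)$ be an orthonormal basis of the Hermitian matrices, so that $\sum_kG_kYG_k=\operatorname{Tr}[Y]\mathbb 1$ for all $Y$. Let $D_k$ denote differentiation along $U\mapsto\mathrm e^{\mathrm i\theta G_k}U$ at $\theta=0$. Since $D_kA_U=\mathrm i[G_k,A_U]$,
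$$\sum_kD_k^2f=-\sum_k\operatorname{Tr}\bigl[[G_k,[G_k,A_U]]\,B\bigr]=-2nf,\qquad \Gamma:=\sum_k(D_kf)^2=\|[A_U,B]\|_2^2 .$$
Invariance of the Haar measure gives $\mathbb E\,D_k(f^3D_kf)=0$. Summing over $k$, we obtain
$$2n\,\mathbb Ef^4=3\,\mathbb E[f^2\Gamma]\le3\,\|f^2\|_{L^2}\|\Gamma\|_{L^2}.\tag{8}$$
In terms of the eigenvalues and eigenvectors of $A$ and $B$,
$$\Gamma\le4\|A_UB\|_2^2=4\sum_{j,l}a_j^2\,b_l^2\,|\langle b_l|U|a_j\rangle|^2 .$$
By (5), each $|\langle b_l|U|a_j\rangle|^2$ has $L^2$-norm at most $\sqrt2/n$. The triangle inequality, (8) and (5) now give
$$\|f^2\|_{L^2}\le6\sqrt2\,\|A\|_2^2\|B\|_2^2/n^2\le9\,\mathbb Ef^2 .$$

For general $A$ and $B$, the variable $f-\mathbb Ef$ is the one built from their traceless parts. Hence $\|f\|_{L^4}\le|\mathbb Ef|+3\|f-\mathbb Ef\|_{L^2}\le\sqrt{10}\,\|f\|_{L^2}$. ∎

**Lemma 6** (Moments). *Let $H$ be as in (7), let $X=J(M)$ be any Hermitian matrix on $\mathbb C^n\otimes\mathbb C^n$, and put $S=\operatorname{Tr}[HX]$. Then*
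$$\mathbb ES^2\le2\|X\|_1^2,\qquad \mathbb ES^4\le10^4\,(\mathbb ES^2)^2 .$$
*If $M\in\mathrm{HT}_0$, then also $\mathbb ES^2\ge\|X\|_2^2$.*

*Proof.* Only moments of order at most four occur, so we may take $U$ and $|\psi\rangle$ to be Haar random. Let $B$ be the traceless part of $M(|\psi\rangle\langle\psi|)$. By (5),
$$Q:=\mathbb E_US^2=n(n+1)\|B\|_2^2 ,$$
and therefore
$$\mathbb ES^2\le n(n+1)\,\mathbb E\|M(|\psi\rangle\langle\psi|)\|_2^2=\operatorname{Tr}\bigl[\mathbb F\,(M\otimes M)(\mathbb 1+\mathbb F)\bigr]=\|M(\mathbb 1)\|_2^2+\|X\|_2^2 .$$
Equality holds for $M\in\mathrm{HT}_0$. Since $M(\mathbb 1)$ is a partial trace of $X$, we have $\|M(\mathbb 1)\|_2\le\|X\|_1$. This proves both bounds on $\mathbb ES^2$.

Next, $Q=\sum_kf_k^2$ with $f_k=\sqrt{n(n+1)}\operatorname{Tr}[G_kB]$. Each $f_k$ is a real linear function of $|\psi\rangle\langle\psi|$, which is a Haar conjugate of a fixed projector. Lemma 5 thus gives $\|Q\|_{L^2}\le\sum_k\|f_k^2\|_{L^2}\le10\,\mathbb EQ$. Applying Lemma 5 also to $U$, with $|\psi\rangle$ fixed, we get $\mathbb ES^4\le100\,\mathbb EQ^2\le10^4(\mathbb EQ)^2$. ∎

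#### 3.2.2 From moments to a uniform lower bound

**Proposition 7** (Uniform lower bound). *Let $K,L\ge1$ and $\delta=1/(30K)$. Let $H$ be a random Hermitian $d\times d$ matrix, put $N(X)=\|\operatorname{Tr}[HX]\|_{L^2}$, and assume $N(X)^2\le K\|X\|_1^2$ for all Hermitian $X$. Take $m\ge130\,L^2d/\delta^3$ independent copies $H_i$ of $H$. With probability at least $1-\mathrm e^{-\delta^2m}$,*
$$\sum_{i=1}^m|\operatorname{Tr}[H_iX]|\ge\delta m\,N(X)$$
*for all Hermitian $X$ satisfying*
$$\|X\|_1\le L\,N(X),\qquad \mathbb E\operatorname{Tr}[HX]^4\le K\,N(X)^4.\tag{9}$$

We bound $|x|$ from below by $\varphi(x)=1-\cos x$, which satisfies
$$0\le\varphi(x)\le\min\{2,|x|\},\qquad \frac{x^2}2-\frac{x^4}{24}\le\varphi(x)\le\frac{x^2}2,\qquad|\varphi''|\le1 .$$
The plan is to replace $X$ by a random low-rank matrix with mean $X$. For some of the $H_i$ this changes the measured value considerably. A second, independent approximation detects such changes, and the next lemma uses it to compensate for them.

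**Lemma 8** (Two copies). *Let $Z=\sum_la_l\xi_l$ be a finite real linear combination of independent exponential variables of mean $1$. Let $x$ be its mean, $v$ its variance, and $Z'$ an independent copy. Then*
$$\varphi(x)-4v\le\mathbb E\bigl[\varphi(Z)-3\varphi(Z-Z')\bigr]\le\varphi(x).$$

*Proof.* We have $v=\sum_la_l^2$ and $\mathbb E\,\mathrm e^{\mathrm ia\xi_l}=(1-\mathrm ia)^{-1}$. Hence
$$v\ge\mathbb E\varphi(Z-Z')=1-|\mathbb E\,\mathrm e^{\mathrm iZ}|^2=1-\prod_l\frac1{1+a_l^2}\ge\frac v{1+v}.$$
Taylor's theorem at $x$ and the bound $0\le\varphi\le2$ give
$$|\mathbb E\varphi(Z)-\varphi(x)|\le\min\Bigl\{\frac v2,\,2\Bigr\}\le\frac{3v}{1+v}.$$
Both claims follow by combining the two displays. ∎

*Proof of Proposition 7.* Put $t=L/\sqrt K$ and $s=\lceil64L^2/\delta\rceil$. The assumption on $m$ gives $2sd\le\delta^2m$.

*Step 1: one event for all $X$.* Let $\omega=(g_j^+,g_j^-)_{j=1}^{2s}$ be a list of vectors in $\mathbb C^d$. Define
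$$W=\frac t{sd}\sum_{j=1}^s\bigl(g_j^+g_j^{+\dagger}-g_j^-g_j^{-\dagger}\bigr),$$
and define $W'$ in the same way from the indices $s+1,\dots,2s$. Set
$$\Phi(H,\omega)=\varphi(\operatorname{Tr}[HW])-3\varphi(\operatorname{Tr}[H(W-W')]),$$
$$\Delta(\omega)=\sum_{i=1}^m\bigl(\mathbb E_H\Phi(H,\omega)-\Phi(H_i,\omega)\bigr).$$
Since $\Phi\in[-6,2]$, Hoeffding's lemma gives $\mathbb E\,\mathrm e^{\delta\Delta(\omega)}\le\mathrm e^{8\delta^2m}$ for each fixed $\omega$. Let $p_0$ be the density under which the vectors in $\omega$ are independent Gaussians with covariance $\mathbb 1$. By Fubini's theorem and Markov's inequality,
$$\int\mathrm e^{\delta\Delta(\omega)}p_0(\omega)\,\mathrm d\omega\le\mathrm e^{9\delta^2m}\tag{10}$$
with probability at least $1-\mathrm e^{-\delta^2m}$. From now on, fix $H_1,\dots,H_m$ satisfying (10).

*Step 2: encoding $X$ in the covariances.* Let $X\ne0$ satisfy (9). By homogeneity we may assume $N(X)^2=1/K$. Then $\|X\|_1\le t$ and
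$$\mathbb E_H\varphi(\operatorname{Tr}[HX])\ge\frac1{2K}-\frac1{24K}\ge12\delta.\tag{11}$$
Let $p_X$ be the density under which the $g_j^\pm$ are independent Gaussians with covariances
$$\Sigma_\pm=\mathbb 1+\frac dt\,X_\pm ,$$
and write $\mathbb E_X$ for the corresponding average over $\omega$. The identity matrices cancel, so $\mathbb E_XW=X$. For every fixed $H$, Lemma 8 applies to $Z=\operatorname{Tr}[HW]$ and yields
$$\varphi(\operatorname{Tr}[HX])-4v(H)\le\mathbb E_X\Phi(H,\omega)\le|\operatorname{Tr}[HX]|,\tag{12}$$
where $v(H)$ is the variance of $\operatorname{Tr}[HW]$ under $p_X$.

We bound the variance of each independent summand by its second moment. By hypothesis $\mathbb E_H(g^\dagger Hg)^2\le K\|g\|_{\ell_2}^4$. Since $\operatorname{Tr}\Sigma_\pm\le2d$, equation (6) gives $\mathbb E_X\|g_1^\pm\|_{\ell_2}^4\le8d^2$. Thus
$$\mathbb E_Hv(H)\le\frac{Kt^2}{sd^2}\sum_\pm\mathbb E_X\|g_1^\pm\|_{\ell_2}^4\le\frac{16L^2}s\le\frac\delta4 .$$
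Together with (11) and (12), this shows $\mathbb E_H\mathbb E_X\Phi\ge11\delta$.

*Step 3: change of measure.* By (6) and $\det\Sigma_\pm\ge1$,
$$\mathbb E_X\ln\frac{p_X}{p_0}\le2s\,\frac dt\,\|X\|_1\le2sd\le\delta^2m .$$
Jensen's inequality and (10) give
$$\delta\,\mathbb E_X\Delta-\mathbb E_X\ln\frac{p_X}{p_0}=\mathbb E_X\ln\frac{\mathrm e^{\delta\Delta}p_0}{p_X}\le\ln\int\mathrm e^{\delta\Delta}p_0\,\mathrm d\omega\le9\delta^2m .$$
Hence $\mathbb E_X\Delta\le10\delta m$. The upper bound in (12) now yields
$$\sum_{i=1}^m|\operatorname{Tr}[H_iX]|\ge\sum_{i=1}^m\mathbb E_X\Phi(H_i,\omega)=m\,\mathbb E_H\mathbb E_X\Phi-\mathbb E_X\Delta\ge\delta m .$$
As $N(X)\le1$, this is the claim. ∎

### 3.3 Proof of the reconstruction theorems

*Proof of Theorems 2 and 3.* Put $C=16C_0$ and work on the event of Theorem 4 with $L=4\sqrt r$.

First, *every minimizer is a channel*. For $T\in\mathrm{HT}$, the matrix $J(T)/n$ is the image of a maximally entangled state under $T\otimes\mathrm{id}_n$. Therefore
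$$n=\operatorname{Tr}J(T)\le\|J(T)\|_1\le n\|T\|_\diamond ,$$
with equality throughout for the feasible point $T_0$. A minimizer $T$ of (2) or (3) thus has $\|J(T)\|_1=\operatorname{Tr}J(T)$, which means $J(T)\succeq0$. A minimizer of (1) is a channel by definition, and its residual is at most $\|e\|_{\ell_q}\le\eta$. In all three cases,
$$T\in\mathrm{CPT},\qquad\|\mathcal A(T_0-T)\|_{\ell_q}\le2\eta .$$

Put $X=J(T_0-T)$ and $\sigma=\sigma_r(T_0)$. Since $X\preceq J(T_0)$, the $k$-th largest eigenvalue of $X$ is at most that of $J(T_0)$. The positive eigenvalues of $X$ beyond the first $r$ therefore sum to at most $\sigma$. As $\operatorname{Tr}X=0$,
$$\|X\|_1=2\operatorname{Tr}X_+\le2\sqrt r\,\|X\|_2+2\sigma.\tag{13}$$
We apply Hölder's inequality $\|X\|_p\le\|X\|_1^{2/p-1}\|X\|_2^{2-2/p}$ in two cases.

If $\|X\|_1>4\sqrt r\,\|X\|_2$, then (13) gives $\|X\|_1\le4\sigma$, and hence $\|X\|_2\le\sigma/\sqrt r$. So $\|X\|_p\le4\sigma/r^{1-1/p}$.

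If $\|X\|_1\le4\sqrt r\,\|X\|_2$, then Theorem 4 applies to $T_0-T\in\mathrm{HT}_0$, and
$$\|X\|_p\le4r^{1/p-1/2}\|X\|_2\le\frac8c\,\frac{n^2\,r^{1/p-1/2}}{m^{1/q}\|\tilde A\|_2}\,\eta .$$

This proves (4) with $\tilde c=8/c$, and Theorem 2 is a special case. ∎

### 3.4 Approximate designs

Ref. [1] also extends its guarantees to $\epsilon$-approximate designs with $\epsilon=O(n^{-4})$. Its definition implies the following property, which is all we need. For $k=2,4$, the operators $\mathbb E(U\tilde AU^\dagger)^{\otimes k}$ and $\mathbb E|\psi\rangle\langle\psi|^{\otimes k}$ agree with their Haar values up to relative error $\epsilon$ in spectral norm.

**Corollary 9.** *There is a universal $c'>0$ such that Theorems 2 and 3 hold, with different constants, for independent $U$ and $|\psi\rangle$ with this property whenever $\epsilon\le c'/r^2$. In particular, $\epsilon\le c'/n^4$ suffices.*

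*Proof.* Write $\mathbb E$ for the Haar average and $\mathbb E'$ for the approximate one. The real and imaginary parts of an entry of $H$ have the form $\operatorname{Tr}[HX]$ with $\|X\|_1\le1$. By Lemma 6, each entry has Haar $L^4$-norm at most $30$. By Hölder's inequality, the entries of $\mathbb EH^{\otimes k}$ are at most $30^k$ in modulus.

By invariance under diagonal unitaries, an entry of either Haar moment operator vanishes unless its column multi-index is a rearrangement of its row multi-index. Each row of the Hermitian matrix $\mathbb EH^{\otimes k}$ thus has at most $(k!)^2$ nonzero entries, so $\|\mathbb EH^{\otimes k}\|_\infty\le b:=24^2\cdot30^4$. For $\epsilon\le1$ and all Hermitian $X$ it follows that
$$\bigl|\mathbb E'\operatorname{Tr}[HX]^k-\mathbb E\operatorname{Tr}[HX]^k\bigr|\le3b\,\epsilon\,\|X\|_1^k,\qquad k=2,4 .$$

Let $L=4\sqrt r$, and choose $c'$ so that $3b\epsilon L^4\le1/2$. Then $S=\operatorname{Tr}[HX]$ always satisfies $\mathbb E'S^2\le3\|X\|_1^2$. For $X\in J(\mathrm{HT}_0)$ with $\|X\|_1\le L\|X\|_2$, Lemma 6 also gives
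$$\mathbb E'S^2\ge\tfrac12\,\mathbb ES^2\ge\tfrac12\|X\|_2^2,\qquad\mathbb E'S^4\le10^5\,(\mathbb E'S^2)^2 .$$
Proposition 7, with $K=10^5$ and $2L$ in place of $L$, yields the conclusion of Theorem 4. Section 3.3 then applies unchanged. ∎

## 4 Conclusion and outlook

The recovery guarantees of Ref. [1] follow from three moment inequalities, a change of measure and positivity, and they hold with $O(rn^2)$ measurement settings. We have not optimized the constants, which are far larger than the numerical experiments in Ref. [1] suggest.

Proposition 7 does not use the tensor product form of $H$. It reduces recovery questions for other ensembles, such as Clifford observables with stabilizer inputs, to second and fourth moments of a single measurement.
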